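# Ghost and hidden spikes of the normalized modularity matrix in heterogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when the isolated eigenvalues of the α-normalized modularity matrix, α ∈ [0,1], correspond to communities. We work in the dense degree-corrected stochastic block model, with a fixed weight law compactly supported in (0,1). A graph without communities has an isolated eigenvalue, for some weight law, if and only if α < 1/2. This "ghost" can be the largest eigenvalue if and only if α < 1/4. It then needs edge probabilities above √(27/32) and stays below √2 times the edge of the bulk, and both constants are optimal at α = 0. Conversely, communities can be carried by eigenvalues hidden in gaps of the bulk. For suitable weight laws, detection by an eigenvector switches on and off arbitrarily often as the communities get stronger. For others, a hidden eigenvalue detects communities arbitrarily weaker than those the dominant eigenvector needs at the best α.

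## I. INTRODUCTION

Spectral community detection rests on a simple picture. The bulk of the spectrum is noise, each isolated eigenvalue (or spike) signals a division of the network, and the divisions are read from the dominant eigenvectors [3], [5].

In the degree-corrected stochastic block model [4], nodes $i$ and $j$ are linked with probability $q_iq_j$ times a factor depending on their classes. For dense graphs, Tiomoko Ali and Couillet [1], [2] developed the above picture for $\mathbf L_\alpha\propto\mathbf D^{-\alpha}\mathbf B\mathbf D^{-\alpha}$, where $\mathbf B$ is the modularity matrix and $\mathbf D$ the degree matrix. They describe a bulk $[-S_\alpha,S_\alpha]$, a community strength $\tau_\alpha$ beyond which a spike leaves it, and an exponent $\alpha_{\rm opt}$ minimizing $\tau_\alpha$.

To see that the picture can fail, take a single class in which 5% of the nodes have weight 0.99 and the others 0.01. The bulk of $\mathbf L_0$ ends near 0.138, yet its largest eigenvalue converges to about 0.142 (Section III). The cause is that $\mathbf B$ is centered with the observed degrees. This multiplies the noise on both sides by an oblique projection, which amplifies one direction.

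The extended version [2] already isolates a factor of the spike equation that does not involve the classes. It warns that the zeros of this factor, if any, give non-informative spikes, and a similar effect is known for kernel Laplacians [14]. We know of no result deciding when such zeros exist. Nadakuditi and Newman [6] showed that hubs create eigenvalues outside the bulk, but they center with the expected degrees, which removes the effect. Bulks with several bands are studied in [7], [8], and outliers between bands in [10]. The works [11]–[13] give thresholds under inhomogeneous noise when the variance profile is known and the perturbation is independent of the noise.

Our objective is to determine when the picture is right and how badly it can fail. Our main results concern spikes unrelated to the classes, which we call *ghosts*. We find the critical exponents 1/2 and 1/4 for their existence, with optimal bounds on the densities they need and on their size (Theorems 2 and 3). We then study *hidden* spikes, which carry the classes from inside a gap of the bulk (Theorem 4). The description in [1] therefore needs hypotheses, and Corollary 1 supplies sufficient ones. All results assume the dense model of Assumption 1. Proofs are in the Appendix.

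*Notations:* Vectors and matrices are in boldface, $\mathcal D(\mathbf v)$ is the diagonal matrix built on $\mathbf v$, and $\mathbb C^+$ is the open upper half-plane.

## II. MAIN RESULTS

### A. Model and assumptions

**Assumption 1.** The number $K\ge1$ of classes, the symmetric matrix $\mathbf M\in\mathbb R^{K\times K}$ and $\alpha\in[0,1]$ are fixed.

1. Node $i$ has class $g_i$, and the proportion of class $a$ tends to $c_a>0$.
2. The weights $q_i$ are i.i.d. with a fixed law $\mu$, compactly supported in $(0,1)$.
3. Given the weights, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $q_iq_j(1+M_{g_ig_j}/\sqrt n)$, and $A_{ii}=0$.

We write $m_\mu=\int q\,d\mu$, $q_+=\max\operatorname{supp}\mu$, and $p_{\max}=q_+^2$ for the limiting largest edge probability. With $\mathbf d=\mathbf A\mathbf 1_n$ and $\mathbf D=\mathcal D(\mathbf d)$, we use the scaling of [2]:

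$$\mathbf L_\alpha=\frac{(\mathbf d^T\mathbf 1_n)^\alpha}{\sqrt n}\,\mathbf D^{-\alpha}\Big(\mathbf A-\frac{\mathbf d\mathbf d^T}{\mathbf d^T\mathbf 1_n}\Big)\mathbf D^{-\alpha}.$$

We call $\mu$ *thick* if $\int(q-q_0)^{-2}d\mu=\infty$ for every $q_0\in\operatorname{supp}\mu$. Finite mixtures of atoms and of densities bounded below on compact intervals are thick.

### B. Preliminary results

Choose $\xi_0=\mathbf 1_K,\xi_1,\dots,\xi_{K-1}$, orthonormal for the weights $c_a$, such that

$$(\mathbf I-\mathbf 1_K\mathbf c^T)\mathbf M(\mathbf I-\mathbf c\mathbf 1_K^T)=\sum_{k\ge1}\lambda_k\xi_k\xi_k^T .$$

The strengths $\lambda_k$ are the eigenvalues of $(\mathcal D(\mathbf c)-\mathbf c\mathbf c^T)\mathbf M$, with one zero removed. Define

$$(\mathbf v_k)_i=\frac{q_i^{1-\alpha}\xi_k(g_i)}{\sqrt n},\qquad y_i=\frac{q_i^\alpha}{\sqrt n},\qquad H_{ij}=\frac{A_{ij}-\mathbb E[A_{ij}\mid\mathbf q]}{\sqrt n\,(q_iq_j)^\alpha}.$$

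In this notation, Theorem 1 of [1] and [2] states that $\|\mathbf L_\alpha-\tilde{\mathbf L}_\alpha\|\to0$ almost surely, where

$$\tilde{\mathbf L}_\alpha=\mathbf H-\frac{\mathbf v_0\mathbf y^T\mathbf H+\mathbf H\mathbf y\mathbf v_0^T}{m_\mu}+\sum_{k\ge1}\lambda_k\mathbf v_k\mathbf v_k^T.\tag{1}$$

Let $\Sigma$ be the operator on $L^2(\mu)$ with kernel $\sigma(q,t)=qt(1-qt)$. The bulk is governed by the following equation for a function $w$ on $\operatorname{supp}\mu$:

$$\frac1{w(q)}=zq^{2\alpha}-(\Sigma w)(q)=zq^{2\alpha}-e_1q+e_2q^2,\qquad e_k=\int q^kw\,d\mu.\tag{2}$$

Our $e_k$ have the opposite sign to those of [1]. We denote the right side of (2) by $Q_z(q)$, which is defined for all $q>0$.

By [7, Theorem 2.1], for $z\in\mathbb C^+$ there is a unique bounded solution $w_z$ with negative imaginary part. Moreover $q^{2\alpha}w_z(q)=\int(z-t)^{-1}\nu_q(dt)$ for symmetric probability measures $\nu_q$ with uniformly bounded supports. The limiting spectral distribution is $\int\nu_q\,\mu(dq)$. Its support is the *bulk* $\mathcal S_\alpha$, and $S_\alpha=\max\mathcal S_\alpha$.

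The function $e_2$ is analytic off $\mathcal S_\alpha$, with $e_2'<0$ on the real line. The threshold of [1] is $\tau_\alpha=1/e_2(S_\alpha+)$.

Call a real continuous solution of (2) *stable* if the operator $\Gamma_w=|w|\Sigma|w|$ has norm less than 1. Parts (a)–(c) of the next lemma are versions of known facts [8], [12], which we prove in the form we need.

**Lemma 1.** *Let $x\in\mathbb R$.*

*(a) $x\notin\mathcal S_\alpha$ if and only if (2) has a stable solution at $z=x$. That solution is $w_x$. In particular $0\in\mathcal S_\alpha$.*

*Suppose now that $x\notin\mathcal S_\alpha$.*

*(b) $w_x>0$ on $\operatorname{supp}\mu$ if and only if $x>S_\alpha$.*

*(c) Let $\mu_j\to\mu$ weakly, with supports in a compact subset of $(0,1)$ on which $Q_x$ does not vanish. Then a fixed neighborhood of $x$ avoids the bulk of $\mu_j$ for large $j$, and $e_1,e_2$ converge there.*

*(d) Let $\kappa(q,t)=q^{1-2\alpha}(1-qt)$. If $x>0$ and $w_x(q')<0$, then $\kappa(q',t)>2\kappa(q,t)$ for some $q,t\in\operatorname{supp}\mu$.*

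### C. Eigenstructure of $\mathbf L_\alpha$

The second term of (1) contributes to the spike equation the even function

$$\Theta(z)=b_1^2-e_1e_2b_1+e_2^2b_2,\qquad b_k=z\int q^{k+2\alpha}w_z\,d\mu,$$

which depends only on $\mu$ and $\alpha$. A *ghost* is a zero of $\Theta$ in $\mathbb R\setminus\mathcal S_\alpha$. It is *outer* if its modulus exceeds $S_\alpha$.

A sequence of unit vectors $\mathbf u$ is *uninformative* if $\mathbf u^T\mathcal D(f(\mathbf q))\mathbf v_k\to0$ for all continuous $f$ and all $k\ge1$. No rescaling by a continuous function of the weights then correlates it with the classes. The next theorem extends the spike equation of [2] to the gaps of the bulk.

**Theorem 1.** *Let Assumption 1 hold and put $\Delta=\Theta\prod_{k\ge1}(1-\lambda_ke_2)$. The following hold almost surely.*

*(i) Let $I\subset\mathbb R\setminus\mathcal S_\alpha$ be a compact interval with no zero of $\Delta$ at its ends. For large $n$, $\mathbf L_\alpha$ has as many eigenvalues in $I$ as $\Delta$ has zeros there, counted with multiplicity.*

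*(ii) Let $\mathbf\Pi_x$ be the spectral projector of the eigenvalues tending to a zero $x$ of $\Delta$.*

- *If $\lambda_ke_2(x)=1$, then $\mathbf v_k^T\mathbf\Pi_x\mathbf v_k\to1/(\lambda_k^2|e_2'(x)|)>0$. If this equation holds for no $k$, the corresponding eigenvectors are uninformative.*
- *If $x$ is a ghost, then $\mathbf v_0^T\mathbf\Pi_x\mathbf v_0\to m_\mu^2e_2(x)/\Theta'(x)>0$. Otherwise the limit is $0$.*

*(iii) If $\mu$ is thick, then along any subsequence, eigenvectors whose eigenvalues tend to a point of $\mathcal S_\alpha$ are uninformative.*

Since $\mathbf v_0$ is asymptotically proportional to $\mathbf D^{1-\alpha}\mathbf 1_n$, part (ii) lets one recognize a ghost from the data, through its correlation with that vector.

### D. Ghost spikes

Integrating (2) against $qw$ shows that $e_2=0$ forces $b_1=m_\mu$ and $\Theta=m_\mu^2$. So $e_2\ne0$ at a ghost, and we may change variables to

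$$\pi=\frac{q^2w_x\,\mu}{e_2},\qquad\langle f\rangle=\int f\,d\pi,\qquad\zeta=\frac x{e_2},\qquad N_\alpha=\langle q^{2\alpha-1}\rangle.$$

Here $\pi$ is a signed measure of mass one. By Lemma 1(b) and symmetry, it is positive exactly when $|x|>S_\alpha$. We have $e_1=e_2N_0$, $b_1=\zeta e_2^2N_\alpha$ and $b_2=\zeta e_2^2\langle q^{2\alpha}\rangle$. Therefore

$$P(q):=\frac1{e_2w_x(q)}=\zeta q^{2\alpha}-N_0q+q^2,\tag{3}$$

$$\Theta=e_2^4\,\zeta\,\Xi,\qquad\Xi:=\zeta N_\alpha^2-N_0N_\alpha+\langle q^{2\alpha}\rangle.\tag{4}$$

The kernel of $\Gamma_w$ is positive, so $\|\Gamma_w\|$ is its largest eigenvalue, which is also that of $w\Sigma w$. Testing the latter operator on $q\phi$, stability becomes

$$\langle\phi\rangle^2-\langle q\phi\rangle^2<\langle P\phi^2\rangle\qquad\text{for all }\phi\ne0\text{ in }L^2(\mu).\tag{5}$$

Since $\zeta\neq0$, the existence of a ghost amounts to the compatibility of $\Xi=0$ with (5).

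**Theorem 2 (Ghosts).** *Let Assumption 1 hold and let $p\in(0,1)$.*

*(i) If $1/2\le\alpha\le1$, there is no ghost, whatever $\mu$.*

*(ii) If $0<\alpha<1/2$, some two-atom law with $p_{\max}=p$ has a ghost.*

*(iii) If $\alpha=0$, some law with $p_{\max}=p$ has a ghost if and only if $p>1/4$.*

By interlacing in (1) with $\mathbf M=0$, there is at most one ghost $x_0>S_\alpha$. When it exists, it gives the largest eigenvalue as long as all $\lambda_k<1/e_2(x_0)$, a level strictly above $\tau_\alpha$.

**Theorem 3 (Outer ghosts).** *Under Assumption 1, if $x_0>S_\alpha$ is a ghost, then*

$$\alpha<\frac14,\qquad p_{\max}>\sqrt{\frac{27}{32}}\approx0.9186,\qquad x_0<\sqrt2\,S_\alpha.$$

*The three constants are optimal among two-atom laws:*

*(i) For every $\alpha\in[0,1/4)$, some law has an outer ghost.*

*(ii) For $\alpha=0$ and every $p\in(\sqrt{27/32},1)$, some law with $p_{\max}=p$ has one.*

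*(iii) For $\alpha=0$, the ratio $x_0/S_0$ can be arbitrarily close to $\sqrt2$, with $1/e_2(x_0)$ an arbitrarily large multiple of $\tau_0$.*

In case (iii), the leading eigenvector used in Newman's method [3] remains uninformative far above the threshold $\tau_0$.

### E. Hidden spikes

Define the detectability set

$$\Lambda_\alpha=\{\lambda:\ \lambda e_2(x)=1\text{ for some }x\in\mathbb R\setminus\mathcal S_\alpha\}.$$

For $K=2$ and thick $\mu$, Theorem 1 says that some eigenvector correlates with the classes if and only if $\lambda_1\in\Lambda_\alpha$. This set contains $\{|\lambda|>\tau_\alpha\}$, and equals it when the bulk is an interval.

As a benchmark, let $\lambda_*=\|F\|^{-1/2}$, where $F$ has kernel $qt/(1-qt)$ on $L^2(\mu)$. For finitely supported $\mu$, this is the threshold of the optimal spectral method of [12], [13] in the Gaussian counterpart of the model [11].

**Theorem 4.** *Let Assumption 1 hold.*

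*(i) The bulk is an interval if $\operatorname{supp}\mu$ is an interval, or if $\alpha=1/2$ and $p_{\max}\le1/2$.*

*(ii) For every $\alpha$ and all disjoint compact sets $U,V\subset(1,\infty)$, there are a thick law $\mu$ and $\tau>0$ such that $\tau U\subset\Lambda_\alpha$ and $\tau V\cap\Lambda_\alpha=\emptyset$.*

*(iii) For every $C>1$, there are a three-atom law $\mu$ and a positive $\lambda\in\Lambda_0$ such that*

$$\lambda\le(1+1/C)\lambda_*\qquad\text{and}\qquad\inf_{\alpha\in[0,1]}\tau_\alpha\ge C\lambda.$$

By (ii), strengthening the communities can erase them from every individual eigenvector, any number of times. By (iii), an interior eigenvector of the plain modularity matrix can nearly reach $\lambda_*$ while the dominant eigenvector of $\mathbf L_{\alpha_{\rm opt}}$ misses it by any factor. Theorems 1, 3 and 4(i) together show when neither ghosts nor hidden spikes occur.

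**Corollary 1.** *Let Assumption 1 hold, with $\operatorname{supp}\mu$ an interval. If $\alpha\ge1/4$ or $p_{\max}\le\sqrt{27/32}$, then $\mathcal S_\alpha=[-S_\alpha,S_\alpha]$. There is then one spike for each $k$ with $|\lambda_k|>\tau_\alpha$, and no other spike.*

This covers the power-law model used in the experiments of [1].

## III. NUMERICAL RESULTS

For $\alpha=0$ and a law with two atoms $s<q_+$, the ghosts have a closed form. Put $r=1/N_0$. Then $\Xi=0$ reads $\zeta=1-r^2$, so that $P(q)=(q-r)(q-r')$ with $r'=1/r-r$. The identity $\langle(q-r)/q\rangle=0$ becomes $\int q(q-r')^{-1}d\mu=0$, that is, $r'=sq_+/m_\mu$.

Each root $r$ of $r^2+r'r=1$ thus gives the candidates

$$x=\pm(1-r^2)\Big(\int\frac{q^2\,d\mu}{(q-r)(q-r')}\Big)^{1/2}.$$

They are ghosts when the integral is positive and $\|\Gamma_w\|<1$. The table evaluates these formulas for $\mu=0.95\,\delta_{0.01}+0.05\,\delta_{0.99}$. Its entries are limiting values, not simulations.

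| $r$ | ghost | norm of $\Gamma_w$ | position |
|---|---|---|---|
| 0.9196 | ±0.1421 | 0.52 | outer |
| −1.0874 | ±0.0306 | 0.32 | in a gap |

Solving (2) numerically gives $S_0\approx0.138$ and $\tau_0\approx0.73$, whereas $1/e_2(x_0)\approx1.09$. With two classes and $\lambda_1$ between these last two values, the top eigenvector is a ghost and the classes are carried by the second one.

## IV. CONCLUSION

In the dense degree-corrected model, every spike of $\mathbf L_\alpha$ comes from communities when $\alpha\ge1/2$, and every spike beyond the edge of the bulk does when $\alpha\ge1/4$. Neither range can be enlarged. When the support of the weight law is disconnected, the informative eigenvectors may also lie inside the spectrum. We have not determined the exact critical density for outer ghosts when $0<\alpha<1/4$, which Theorem 3 places in $[\sqrt{27/32},1)$. Sparse graphs and weight laws depending on $n$ are not covered.

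## APPENDIX

### A. Proof of Lemma 1

For $z\in\mathbb C^+$, put $\psi=-\operatorname{Im}w_z/\operatorname{Im}z>0$. Imaginary parts in (2) give $\psi=|w|^2(q^{2\alpha}+\Sigma\psi)$. Schur's test with the function $\psi/|w|$ yields

$$\|\Gamma_w\|\le\sup_q\frac{\Sigma\psi}{q^{2\alpha}+\Sigma\psi}<1.\tag{6}$$

Whenever $\|\Gamma_w\|\le1$, testing on $q|w|$ and using $\sigma(q,t)\ge(1-p_{\max})qt$ gives

$$\int q^2|w|^2d\mu\le(1-p_{\max})^{-1}.\tag{7}$$

*(a)* Let $x\notin\mathcal S_\alpha$. For $\mu$-almost every $q$, the measure $\nu_q$ lives on $\mathcal S_\alpha$, so $w_z(q)$ is bounded near $x$, uniformly in such $q$. By continuity, $Q_z$ stays away from zero on the whole support. The function $\psi=-\partial_xw_x\ge0$ satisfies the same identity as above, so (6) shows that $w_x$ is stable. At $x=0$, symmetry would give $w_0=0$, which (2) forbids.

Conversely, view (2) as a fixed point equation for $(e_1,e_2)$. Its Jacobian is the Gram matrix of $(qw,q^2w)$ times $\operatorname{diag}(1,-1)$, which has the same nonzero eigenvalues as $w\Sigma w$. By the implicit function theorem, a stable solution extends analytically near $x$, and is real on the real axis. It satisfies

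$$-\partial_xw=\sum_{j\ge0}(w^2\Sigma)^j(q^{2\alpha}w^2)\ge q^{2\alpha}w^2.$$

Its imaginary part is therefore negative just above the axis. By uniqueness it equals $w_z$, and Stieltjes inversion gives $x\notin\mathcal S_\alpha$.

*(b)* If $x>S_\alpha$, the integral representation gives $w_x>0$. Conversely, let $w_x>0$ and $x'>x$. Starting from $0$, the iterates of $w\mapsto1/(x'q^{2\alpha}-\Sigma w)$ increase and stay below $w_x$. Their limit is a stable solution at $x'$. So $[x,\infty)$ avoids $\mathcal S_\alpha$.

*(c)* Near the given solution, the fixed point map and its Jacobian are jointly continuous in $(e_1,e_2)$, $x$ and the measure. The implicit function theorem gives nearby real solutions for $\mu_j$. They remain stable, so (a) applies.

*(d)* Suppose that $\kappa(q',t)\le2\kappa(q,t)$ for all $q,t$ in the support. Write (2) as $q^{-2\alpha}/w(q)=x-\int\kappa(q,t)\,t\,w(t)\,\mu(dt)$. We claim that

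$$\frac{q^{-2\alpha}}{|w(q)|}<\int\kappa(q,t)\,t\,|w(t)|\,\mu(dt)\qquad\text{on }\operatorname{supp}\mu.$$

Where $w(q)<0$, this follows from $x>0$. Where $w(q)>0$, it follows from $x<\int\kappa(q',t)\,t\,w(t)\,\mu(dt)$ and $|\kappa(q',t)-\kappa(q,t)|\le\kappa(q,t)$. The claim says that $\Gamma_w1>1$, which contradicts stability. ∎

### B. Proof of Theorem 1

We use the following case of [9, Theorem 2.1 and Corollary 2.3]. Let a real symmetric matrix have independent centered entries bounded by $Cn^{-1/2}$. With probability $1-O(n^{-2})$, its spectrum lies within $o(1)$ of the support given by its Dyson equation. With the same probability, at any fixed distance from that support, bilinear forms of its resolvent on given unit vectors are within $o(1)$ of those of the Dyson solution.

Condition on $\mathbf q$. Rescale the entries of $\mathbf H$ by factors $1+O(n^{-1/2})$ and fill in an independent diagonal, so that the variances become exactly $n^{-1}(q_iq_j)^{-2\alpha}\sigma(q_i,q_j)$. This changes $\mathbf H$ by $o(1)$ in norm. The Dyson equation is now (2) for the empirical law of the $q_i$, to which Lemma 1(c) applies.

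Hence, almost surely, each compact subset of $\mathbb C\setminus\mathcal S_\alpha$ is eventually free of eigenvalues of $\mathbf H$. Let $\mathbf R=(z-\mathbf H)^{-1}$, and let $\mathbf x_1,\mathbf x_2$ have entries $f_1(q_i,g_i)/\sqrt n$ and $f_2(q_i,g_i)/\sqrt n$, with $f_1,f_2$ continuous. Then

$$\mathbf x_1^T\mathbf R\mathbf x_2\to\sum_ac_a\int f_1(q,a)f_2(q,a)\,q^{2\alpha}w_z\,d\mu.\tag{8}$$

This holds first for real $z>S_\alpha$, then locally uniformly off $\mathcal S_\alpha$ by Vitali's theorem. By separability it holds for all $f_1,f_2$ at once.

*(i)* We use $\mathbf R\mathbf H=z\mathbf R-\mathbf I$, and $\mathbf y^T\mathbf H\mathbf y\to0$ by Hoeffding's inequality. With (8) and (2), this gives

$$\mathbf v_k^T\mathbf R\mathbf v_l\to\delta_{kl}e_2,\qquad\mathbf v_k^T\mathbf R\mathbf H\mathbf y\to\delta_{k0}(b_1-m_\mu),$$

$$\mathbf y^T\mathbf H\mathbf R\mathbf H\mathbf y\to\int zq^{2\alpha}(zq^{2\alpha}w_z-1)\,d\mu=e_1b_1-e_2b_2.$$

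As in [15], the determinant lemma applied to (1) now gives

$$\frac{\det(z-\tilde{\mathbf L}_\alpha)}{\det(z-\mathbf H)}\to\frac1{m_\mu^2}\det\begin{pmatrix}b_1&e_1b_1-e_2b_2\\e_2&b_1\end{pmatrix}\prod_{k\ge1}(1-\lambda_ke_2)=\frac{\Delta}{m_\mu^2}.$$

The limit tends to 1 at infinity, so it is not identically zero. Hurwitz's theorem and Weyl's inequality prove (i).

*(ii)* Let $\mathbf x=\mathcal D(f(\mathbf q))\mathbf v_k$ with $k\ge1$. The Woodbury identity gives, on $\mathbb C^+$,

$$\mathbf v_0^T(z-\mathbf L_\alpha)^{-1}\mathbf v_0\to\frac{m_\mu^2e_2}{\Theta},$$

$$\mathbf x^T(z-\mathbf L_\alpha)^{-1}\mathbf x\to\int f^2q^2w_z\,d\mu+\frac{\lambda_k\big(\int fq^2w_z\,d\mu\big)^2}{1-\lambda_ke_2}.\tag{9}$$

The spectral measures of $\mathbf v_0$ and $\mathbf x$ therefore converge weakly, and the limiting masses outside $\mathcal S_\alpha$ are the residues. Since $e_2\neq0$ at a ghost and a Stieltjes transform has only simple poles, ghosts are simple zeros of $\Theta$ with positive residue. The remaining claims are read from (9).

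*(iii)* It suffices to show that the measure defined by (9) has no atom in $\mathcal S_\alpha$. Suppose it has an atom at $x$, and let $z=x+i\eta$ with $\eta\downarrow0$. The integrals in (9) are bounded by (7), so $1-\lambda_ke_2(z)=O(\eta)$. Thus $\int\psi\,d\mu=O(1)$, and (6) keeps $\|\Gamma_{w_z}\|$ away from 1.

Along a subsequence, $e_1$ and $e_2$ have real limits, so $Q_z$ converges uniformly on the support to a real Lipschitz function $Q$. Fatou's lemma and (7) give $\int Q^{-2}d\mu<\infty$. Since $\mu$ is thick, $Q$ has no zero on the support. Then $1/Q$ is a stable solution at $x$, and $x\notin\mathcal S_\alpha$. ∎

### C. The necessary conditions in Theorems 2 and 3

*Outer ghosts.* Let $x>S_\alpha$ be a ghost, so that $\pi$ is a probability measure. Put $\bar q=\langle q\rangle$ and $r=\langle q^{2\alpha}\rangle/N_\alpha$. By (3) and (4),

$$\zeta N_\alpha=N_0-r,\qquad\langle P/q\rangle=\bar q-r.\tag{10}$$

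By log-convexity of moments, $\langle q^t\rangle/\langle q^{t-1}\rangle$ is nondecreasing in $t$. In particular $r\ge1/N_0$, and $r\le\bar q$ if $\alpha\le1/2$.

Suppose that $\alpha\ge1/4$. Let $u=\langle q^{-1/2}\rangle>1$ and $v=\langle q^{1/2}\rangle\in(0,1)$, so that $r\ge v/u$. Taking $\phi=q^{-1/2}$ in (5) gives

$$u^2-v^2<\bar q-r<\frac{u-v}u,$$

which is impossible since $u(u+v)>1$. Hence $\alpha<1/4$.

Next take $\phi=1$ in (5):

$$1-\bar q^2<\langle P\rangle=-N_0(\bar q-r)-r^2+\langle q^2\rangle\le1-\frac{\bar q}r-r^2+\bar qq_+.$$

By the arithmetic-geometric mean inequality,

$$3(\bar q/2)^{2/3}\le r^2+\bar q/r<2\bar qq_+.$$

Cubing gives $27/32<\bar qq_+^3\le p_{\max}^2$.

Finally, by the symmetry of $\nu_q$,

$$xq^{2\alpha}w_x=\int\frac{x^2\,\nu_q(dt)}{x^2-t^2}\le\frac1{1-S_\alpha^2/x^2},$$

that is, $P\ge(1-S_\alpha^2/x^2)\zeta q^{2\alpha}$. Dividing by $q$, integrating and using (10), we get

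$$1-\frac{S_\alpha^2}{x^2}\le\frac{\bar q-r}{N_0-r}<\frac{1-r}{1/r-r}=\frac r{1+r}<\frac12.$$

So $x<\sqrt2S_\alpha$.

*Theorem 2(i).* Let $\gamma=2\alpha-1\in[0,1]$. Outer ghosts are already excluded, so let $0<x<S_\alpha$ lie outside the bulk. By Lemma 1(b), $w_x$ is negative somewhere. Since $\kappa(\cdot,t)$ is decreasing, Lemma 1(d) gives $w_x(q_+)>0$.

The concave function $Q_x(q)/q=xq^\gamma-e_1+e_2q$ therefore has a single zero $q_*$ in $(0,q_+)$, and $w_x$ has the sign of $q-q_*$. This gives $e_2>q_*e_1$. Also $e_1=xq_*^\gamma+e_2q_*>e_2q_*$. Hence $e_2>q_*^2e_2$, so $e_2>0$.

It follows that $\zeta>0$ and that $\pi$ has the sign of $q-q_*$. Since $P(q_*)=0$, we have $N_0=\zeta q_*^\gamma+q_*$, and (4) becomes

$$\Xi=\zeta N_\alpha\langle q^\gamma-q_*^\gamma\rangle+\langle q^\gamma(q-q_*)\rangle.$$

The first bracket is nonnegative, which also gives $N_\alpha\ge q_*^\gamma>0$. The second is positive. So $\Xi>0$.

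*Theorem 2(iii).* Let $\alpha=0$. At a ghost, (4) gives $N_0\ne0$ and $\zeta=1-r^2$, where $r=1/N_0$. The operator $w\Sigma w$ is a difference of two positive operators of rank one, so it has at most one positive eigenvalue. Its trace is therefore less than 1:

$$\int(1-q^2)\,\frac{d\pi}P<1=\int P\,\frac{d\pi}P.$$

The measure $\pi/P$ is positive, so some $q\in\operatorname{supp}\mu$ has $P(q)>1-q^2$. By (3), this means

$$r^2+q/r<2q^2.\tag{11}$$

- If $r>0$, the mean inequality gives $q^4>27/32$.
- If $r<-1$, then $1-q<2q^2$, so $q>1/2$.
- If $-1\le r<0$, then $P>0$ on $(0,1)$. So $\pi$ is positive and $N_0>0$, a contradiction.

In all possible cases $p_{\max}>1/4$. ∎

### D. The constructions in Theorems 2 and 3

We reverse the change of variables of Section II-D. Choose $0<s<q_+<1$, a real $\zeta$, and $\pi=(1-\eta)\delta_{q_+}+\eta\delta_s$ with real $\eta\notin\{0,1\}$. Define $P$ by (3) and suppose that

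$$a_1:=\frac{P(q_+)}{1-\eta}-(1-q_+^2)>0,\qquad a_2:=\frac{P(s)}\eta-(1-s^2)>0,\qquad a_1a_2>1.\tag{12}$$

Then $P\pi$ is positive. Put $e_2=\pm\langle P/q^2\rangle^{-1/2}$ and $\mu=e_2^2q^{-2}P\pi$. This is a probability measure, and $w=1/(e_2P)$ solves (2) at $x=\zeta e_2$.

In the variables $t_1=(1-\eta)\phi(q_+)$ and $t_2=\eta\phi(s)$, condition (5) reads

$$a_1t_1^2+a_2t_2^2-2(1-sq_+)t_1t_2>0,$$

which follows from (12). Thus (12) and $\Xi=0$ produce a ghost, and it is outer if $0<\eta<1$. In each case below we let $s\to0$.

*Theorems 2(iii) and 3(ii).* Let $\alpha=0$, and fix $r\in(-\infty,-1)\cup(0,q_+)$ satisfying (11) at $q=q_+$. Take $\eta=s(1/r-1/q_+)$ and $\zeta=1-N_0^{-2}$, so that $\Xi=0$. Then $N_0\to1/r$ and

$$a_1\to2q_+^2-r^2-q_+/r>0.$$

Also $P(s)\to1-r^2$, which has the sign of $\eta$, so $a_2\to+\infty$ and (12) holds.

If $q_+>1/2$, any $r$ slightly below $-1$ satisfies (11). If $q_+^4>27/32$, so does $r=(q_+/2)^{1/3}<q_+$, and the ghost is then outer.

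*Theorem 2(ii).* Let $\beta=1-2\alpha\in(0,1)$. Take $\zeta=-s^{-2\alpha}/4$ and $\eta=-\theta(s/q_+)^\beta$, with $\theta\in[1/2,2]$. Uniformly in $\theta$,

$$s^{2\alpha}N_0\to-\theta q_+^{-\beta},\qquad N_\alpha\to(1-\theta)q_+^{-\beta},\qquad s^{2\alpha}\,\Xi\to\tfrac14q_+^{-2\beta}(1-\theta)(5\theta-1).$$

The last limit has opposite signs at $\theta=1/2$ and $\theta=2$, so for small $s$ some $\theta$ gives $\Xi=0$. Moreover $s^{2\alpha}P(q_+)\to(\theta-\frac14)q_+^{2\alpha}$ and $P(s)\to-\frac14$. Hence $a_1,a_2\to+\infty$.

*Theorem 3(i).* The case $\alpha=0$ is done, so let $0<\alpha<1/4$. Put $\omega=s^{2\alpha}$, so that $s=o(\omega^2)$. Take $\eta=s/2$, define $\zeta$ by $\Xi=0$, and first evaluate the formulas at $q_+=1$:

$$N_0=\tfrac32+O(s),\qquad N_\alpha=1+\tfrac\omega2+O(s),\qquad\langle q^{2\alpha}\rangle=1+O(s).$$

This gives $\zeta=\frac12+\frac\omega4+O(\omega^2)$, hence $a_1\sim\omega/4$ and $a_2\sim\omega/s$. So $a_1a_2\to\infty$. For a fixed small $s$, the strict inequalities (12) persist when $q_+$ is slightly below 1.

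*Theorem 3(iii).* Use the first construction with $q_+=1-s^2$, a fixed $r\in(0.7,1)$ and $e_2>0$. Both $a_1$ and $P(q_+)$ tend to $2-r^2-1/r>0$, and $a_2\to\infty$. We find

$$e_2(x_0)^{-2}\sim\frac{(1-r^2)(1/r-1)}s,\qquad x_0^2\sim r(1+r)s,\qquad\mu(\{q_+\})\asymp s.$$

Split $\mathbf H$ into blocks according to the two weights. The diagonal blocks have variances $O(s^2)/n$. The off-diagonal block has size at most $n\times O(sn)$ and asymptotic variances at most $s/n$. The classical norm limits for Wigner and rectangular matrices give $S_0<x:=\sqrt s+C's$ for a constant $C'$. Hence $\liminf x_0^2/S_0^2\ge r(1+r)$, which tends to 2 as $r\to1$.

At this $x$ we have $w_x(s)\ge1/x$, so

$$1/w_x(q_+)\le x-\sigma(q_+,s)\mu(\{s\})/x=O(s).$$

Thus $1/\tau_0\ge e_2(x)\ge q_+^2\mu(\{q_+\})w_x(q_+)$ stays bounded below, while $e_2(x_0)\to0$. ∎

### E. Proof of Theorem 4

*(i)* On a connected support, the continuous nonvanishing function $w_x$ has constant sign. If $\alpha=1/2$ and $p_{\max}\le1/2$, then $\frac12\le\kappa\le1$, and Lemma 1(d) gives $w_x>0$ for $x>0$. In both cases Lemma 1(b) and symmetry exclude a gap.

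*(ii)* Start from $\mu_0=\delta_s$, and put $\sigma_0=\sigma(s,s)$ and $\tau=\sqrt{\sigma_0}/s^2$. For each $\ell>1$, equation (2) has the stable solution

$$w(s)=\frac1{\sqrt{\sigma_0}\,\ell},\qquad x=s^{-2\alpha}\sqrt{\sigma_0}\,(\ell+\ell^{-1}),\qquad\frac1{e_2}=\tau\ell.\tag{13}$$

For this solution, $Q_x(q)$ is a positive multiple of $1+\ell^2-G(q)$, where $G(q)=\kappa(q,s)/\kappa(s,s)$.

Cover $V$ by the interiors of finitely many compact intervals $V_j\subset(1,\infty)\setminus U$. We have $G(s)=1$. Also $G(1/2)\to\infty$ as $s\to0$ if $\alpha<1/2$, and as $s\to1$ if $\alpha\ge1/2$. We can therefore fix $s$ and compact intervals $T_j\subset(0,1)$ with $G(T_j)=\{1+\ell^2:\ell\in V_j\}$. Let

$$\mu_\varepsilon=(1-\varepsilon)\delta_s+\varepsilon\,\mathrm{Unif}\big(\textstyle\bigcup_jT_j\big),$$

which is thick.

For $\ell\in U$, the function $Q_x$ has no zero on $\{s\}\cup\bigcup_jT_j$. By Lemma 1(c) and the strict monotonicity of $e_2$, a fixed neighborhood of $\tau\ell$ lies in $\Lambda_\alpha(\mu_\varepsilon)$ for small $\varepsilon$. Compactness gives $\tau U\subset\Lambda_\alpha(\mu_\varepsilon)$.

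Now suppose that $\tau\ell_\varepsilon\in\Lambda_\alpha(\mu_\varepsilon)$ along a sequence $\varepsilon\to0$, with $\ell_\varepsilon\to\ell\in V$. By (7), the uniform part of $\mu_\varepsilon$ contributes $O(\sqrt\varepsilon)$ to $e_1$ and $e_2$. So $w(s)$, then $e_1$ and $x$, converge to their values in (13). The limit of $Q_x$ takes both signs on some $T_j$. Hence $Q_x$ vanishes on $\operatorname{supp}\mu_\varepsilon$ for small $\varepsilon$, contradicting Lemma 1(a).

*(iii)* For small $t>0$, put $s=t^9/2$ and $s'=t^8/2$. Let

$$\mu_0=(1-t)\delta_s+t\delta_{s'},\qquad\mu=(1-\varepsilon)\mu_0+\varepsilon\delta_{1/2},\qquad0<\varepsilon\le s^2.$$

Write $h=qw$ and $\beta=1-2\alpha$, so that (2) reads $1/h(q)=xq^{-\beta}-e_1+e_2q$.

*Step 1: a hidden spike.* Consider $\mu_0$ with $\alpha=0$. By (7), as $x\downarrow S_0$ the solution increases to a finite limit, which cannot be stable. For this limit,

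$$1\le\|\Gamma_w\|\le\int h^2d\mu_0.$$

Since $h(s')>0$, we have $x\ge e_1s'/2$, hence $1/h(s)\ge e_1(\frac1{2t}-1)$. With $e_1\ge(1-t)h(s)$, this gives $h(s)^2=O(t)$. So $th(s')^2\ge1-O(t)$ and

$$e_2(S_0+)\ge ts'h(s')\ge(1-O(t))\sqrt t\,s'.$$

Choose $x$ slightly above this edge with $Q_x(1/2)\ne0$, which is possible by analyticity. For small $\varepsilon$, Lemma 1(c) gives a positive $\lambda\in\Lambda_0(\mu)$ with

$$\lambda\le\frac{1+O(t)}{\sqrt t\,s'}.$$

The operator $F$ is positive semidefinite, so $\|F\|\le\int q^2(1-q^2)^{-1}d\mu=ts'^2(1+O(t))$. Hence $\lambda\le(1+O(t))\lambda_*$.

*Step 2: a lower bound on every $\tau_\alpha$.* Consider $\mu$, any $\alpha\in[0,1]$ and any $x>S_\alpha$. By (7), $\int h^2d\mu\le4/3$, so $h(s)\le2$ and $e_1\le6/5$. Also $0<e_2\le e_1/2$. We show that $h(s')\le5$.

If $t^{-\beta}\le6/5$, then $xs'^{-\beta}\ge\frac56xs^{-\beta}\ge\frac56(\frac12+e_1-e_2s)$. Therefore

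$$1/h(s')\ge\tfrac5{12}-\tfrac16e_1>\tfrac15.$$

Otherwise $\beta>0$ and $(2s')^{-\beta}>(6/5)^8>4$. Since $h(1/2)>0$, we have $2^\beta x>\frac34e_1$. Hence $xs'^{-\beta}>3e_1$ and $h(s')\le\frac32s'^\beta/x$. Moreover $e_1\ge\frac12h(s)\ge s^\beta/(2x)$, so

$$x^2>\tfrac38(s/2)^\beta\ge\tfrac38s'^{2\beta}.$$

This again gives $h(s')<5$.

By (7), the atom at $1/2$ contributes at most $\sqrt\varepsilon$ to $e_2$. Thus $e_2(x)\le2s+5ts'+\sqrt\varepsilon\le8ts'$. For every $\alpha$ we obtain $\tau_\alpha/\lambda\ge(1-O(t))/(8\sqrt t)$, and taking $t$ small concludes the proof. ∎
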